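# On the Price of Better Vehicle-to-Vehicle Warnings: How Much Can More Information Hurt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicle-to-Vehicle (V2V) hazard warnings change how people drive, and therefore how often hazards arise. Gould and Brown observed that, through this feedback, more frequent warnings can raise equilibrium social cost; in their example the increase is about 0.02%. We ask how large it can be. We allow arbitrary finite signals, driver-specific accident costs exceeding the cost of needless caution, and any improvement of information in Blackwell's sense. If accident probability is a polynomial of degree at most $k$ in the mass of reckless drivers, with nonnegative coefficients, the worst-case factor equals the Pigou bound of selfish routing, which is $4/3$ for $k=1$. It is approached, for large accident costs, merely by removing false alarms. This holds in the original model and in its recent revision by Liu, Brown, and Paarporn. For arbitrary increasing accident curves and accident costs at most $r$, the worst-case factor is $2+r$ in the original model and infinite in the revised one. For more frequent truthful warnings to identical drivers, the factors are $1+1/r$ and $1+1/(2r)$.

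## I. Introduction

Connected vehicles are expected to tell their drivers more and more about the road ahead. Sensors will improve, adoption will spread, and false alarms will be filtered out. Each step helps a driver who faces a fixed risk [4]. Road risk is not fixed, however: it is produced by the same people who receive the warnings.

The analogous difficulty in route choice is well understood. With polynomial latencies of degree at most $k$ and nonnegative coefficients, selfish routing costs at most

$$\alpha_k=\left(1-k(k+1)^{-(k+1)/k}\right)^{-1}$$

times the optimum [5]–[7]. This *Pigou bound* persists when drivers know different sets of roads, and so it limits the informational Braess' paradox [8]. For games with an exogenous random state, the effect of signaling has been related to the price of anarchy [9] and bounded in parallel networks [10].

Gould and Brown [1] introduced a game in which the state is endogenous. Drivers choose whether to be careful, and their choices determine the probability of the accident about which they are warned. They gave an example in which more warnings raise social cost from about $0.4889$ to about $0.4890$. A journal version adds false positives [2]. Liu, Brown, and Paarporn [3] recently revised the equation determining the accident probability, and showed that wider adoption can increase that probability. We know of no bound on the size of the social-cost paradox in any of these models. The routing bounds do not apply, because a driver who is reckless on a clear day adds to the risk while paying nothing, and the cost of caution *falls* as risk grows.

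Here we determine how large the paradox can be. The table gives the supremum of the ratio of equilibrium social cost after an improvement to that before it. Driver $i$ has accident cost $r_i>1$, and all accident curves are continuous and strictly increasing.

| Improvement and drivers | Accident curve | Model of [1] | Model of [3] |
|---|---|---|---|
| Any; any $r_i$ | Degree $\le k$, nonnegative coefficients | $\alpha_k$ | $\alpha_k$ |
| Any; $r_i\le r$ | Any | $2+r$ | $\infty$ |
| More frequent truthful warnings; $r_i\equiv r$ | Any | $1+\frac1r$ | $1+\frac1{2r}$ |
| More frequent truthful warnings; $r_i\equiv r$ | Convex | $1$ | $1$ |

Our main result is the first row (Theorem 3.1), which also identifies $\alpha_k$ as the price of anarchy of the game. Its proof starts from the deviation argument used for routing [6], [7]. The new work is to control the feedback from warnings to accident probability. The remaining rows are Theorems 3.4 and 3.5. Several of our examples use false alarms to induce caution, a device taken from Bayesian persuasion [11].

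## II. Model and Performance Metrics

### A. Game Setup

Drivers form a continuum $i\in[0,1]$, and each is careful or reckless. An accident occurs ($\mathrm A$) or does not ($\neg\mathrm A$). Costs are those of [1], except that the accident cost $r_i>1$ may be any bounded measurable function of $i$:

| | $\mathrm A$ | $\neg\mathrm A$ |
|---|---|---|
| Careful | $0$ | $1$ |
| Reckless | $r_i$ | $0$ |

An *information structure* $I$ has two parts. The first is a common random variable $\omega$, with specified laws given $\mathrm A$ and given $\neg\mathrm A$. The second is a law $\pi_i(\cdot\mid\omega)$ for each driver's signal, which takes finitely many values. A *profile* gives each driver's probability of being careful after each signal. All these objects are measurable.

The *truthful warning* of [1] is the following special case. A fraction $y$ of drivers have V2V technology. When an accident occurs, they all see a warning with probability $b=\beta q(y)$, where $q(y)$ is the detection probability and $\beta$ is chosen by the designer. No other signals are sent.

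Given a profile, write

$$h_i=\mathbb P(i\text{ is careful}\mid \mathrm A),\qquad f_i=\mathbb P(i\text{ is careful}\mid\neg \mathrm A),$$

and let $h=\int h_i\,di$ and $f=\int f_i\,di$. If $\mathbb P(\mathrm A)=P$, the individual and social costs are

$$J_i=r_iP(1-h_i)+(1-P)f_i,\qquad S=\int J_i\,di .$$

Individual randomness averages out, so the realized reckless mass is $d(\omega)=\int\mathbb P(i\text{ is reckless}\mid\omega)\,di$. The expected reckless and careful masses are

$$D=\mathbb E[d]=P(1-h)+(1-P)(1-f),\qquad K=1-D=Ph+(1-P)f .$$

We write $D_i$ and $K_i$ for the same expressions in $h_i$ and $f_i$.

The *accident curve* $p:[0,1]\to[0,1]$ is continuous and strictly increasing. We treat both consistency rules in the literature:

$$\text{averaged rule [1]:}\quad P=p(\mathbb E[d]);\qquad\qquad \text{realized rule [3]:}\quad P=\mathbb E[p(d)].$$

They coincide when $p$ is affine. An *outcome* is a profile together with a value of $P$ satisfying the rule in force. Every profile admits such a value, by the intermediate value theorem.

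### B. Signaling Equilibrium

An outcome is a *signaling equilibrium* if each driver's strategy minimizes $J_i$ with $P$ held fixed. For truthful warnings and identical drivers, this gives the equilibria studied in [1] and [3].

A driver can always ignore her signal, so at equilibrium

$$J_i\le\min\{r_iP,\;1-P\}. \tag{1}$$

Equivalently,

$$(1-P)f_i\le r_iPh_i,\qquad r_iP(1-h_i)\le(1-P)(1-f_i). \tag{2}$$

**Proposition 2.1.** *Under either rule, every information structure has a signaling equilibrium. All of its equilibria have the same $P$ and the same costs $J_i$.*

The proof is in Section IV. We write $S(I)$ for the equilibrium social cost.

### C. Research Objectives

We say that $I'$ *improves* $I$, written $I\preceq I'$, if each driver's signal under $I$, viewed as an experiment about the accident, is a garbling of her signal under $I'$ [4]. The correlation between drivers may change arbitrarily. Examples include raising $\beta$, equipping more cars when $q$ is nondecreasing, and removing independent false alarms. Our goal is to find the supremum of $S(I')/S(I)$ over $I\preceq I'$.

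Throughout, primes denote an equilibrium under $I'$, and unprimed quantities denote an outcome under $I$. Each driver can reproduce $(h_i,f_i)$ under $I'$. Hence

$$J_i'\le r_iP'(1-h_i)+(1-P')f_i, \tag{3}$$

or equivalently,

$$r_iP'(h_i-h_i')\le(1-P')(f_i-f_i'). \tag{4}$$

## III. Our Contributions

### A. Polynomial Accident Curves

For integers $k\ge0$, let $\mu_k=\max_{0\le z\le1}(z-z^{k+1})$. This sequence is increasing, with

$$\mu_0=0,\qquad \mu_1=\tfrac14,\qquad \mu_2=0.384\ldots,\qquad \mu_3=0.472\ldots$$

For $k\ge1$ the maximizer is $z=(k+1)^{-1/k}$, and $\alpha_k=1/(1-\mu_k)$.

**Theorem 3.1.** *Let $p$ be a polynomial of degree at most $k\ge1$ with nonnegative coefficients, and let $I\preceq I'$. Under either rule,*

$$S(I')\le\alpha_k S$$

*for the social cost $S$ of every outcome under $I$, whether or not it is an equilibrium. In particular, $S(I')\le\alpha_kS(I)$, and the price of anarchy under any information structure is at most $\alpha_k$. In both statements, $\alpha_k$ is the smallest constant valid for all accident costs.*

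Thus, for an affine accident curve, no upgrade of a warning system adds more than one third to social cost. This is true however much the drivers differ and however their signals are correlated.

The upper bound is proved in Section IV. The main idea is that if the improvement makes accidents much more likely, drivers must previously have been careful on many clear days, and that caution was itself costly. Tightness follows from either of the next two examples. In both, $z=(k+1)^{-1/k}$, $\varepsilon\in(0,\frac12)$, and $q\equiv1$.

**Example 3.2 (removing false alarms).** Let $r_i\equiv r\ge k+1$, $p(d)=(k+1)d^k/r$, and $1-b=(1-\varepsilon)/(k+1)$. Let $I'$ be the truthful warning with $y=1$ and rate $b$. Under $I$, each driver's light also comes on spuriously, independently of everything else, with probability $1-z$. Then $I\preceq I'$.

Suppose drivers are careful exactly when the light is on, and let $r\to\infty$. Accident probabilities tend to zero. On clear days the reckless mass is $z$ under $I$ and $1$ under $I'$. Under either rule, therefore, $rP\to1$ and $rP'\to k+1$.

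Both outcomes are equilibria for large $r$. Under $I'$, a warning reveals an accident, and $rP'(1-b)\to1-\varepsilon<1$. Under $I$, the conditions for a dark light and a lit one are

$$rP(1-b)z\le(1-P)z,\qquad rP\bigl(1-(1-b)z\bigr)\ge(1-P)(1-z),$$

and both are strict in the limit. Finally,

$$S(I')\to1-\varepsilon,\qquad S(I)\to1-z+(1-\varepsilon)z^{k+1}\le1/\alpha_k. \tag{5}$$

For a finite instance, take $r=100$, $p(d)=d/50$, $b=0.51$, and false alarms with probability $\frac12$. Removing the false alarms raises the accident probability from $0.0099$ to $0.0198$. Social cost rises from $0.739$ to $0.970$, an increase of 31%.

**Example 3.3 (switching V2V on).** Let $p(d)=(1-\varepsilon)d^k/r$. A mass $z$ of non-V2V drivers has accident cost $r$, and a mass $1-z$ of V2V drivers has accident cost $2(k+1)r$. Let $I$ give no information, and let $I'$ be the truthful warning with $1-b=1/(2k+2)$.

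Under $I$, let exactly the non-V2V drivers be reckless. Then $rP=(1-\varepsilon)/(k+1)$, so this is an equilibrium for large $r$. Under $I'$, let everyone be reckless unless warned. Every driver then pays $rP'\to1-\varepsilon$, while constant caution would cost $1-P'\to1$. This is also an equilibrium for large $r$, and (5) holds again.

### B. Arbitrary Accident Curves

Since $\alpha_k\to\infty$, one might expect a steep accident curve to make the paradox unbounded. Under the averaged rule, bounded accident costs prevent this.

**Theorem 3.4.** *Fix $r>1$. Let $p$ be any accident curve, let $r_i\le r$ for all $i$, and let $I\preceq I'$.*

1. *Under the averaged rule, the equilibria satisfy $P'\le(2+r)P$ and $J_i'\le(2+r)J_i$ for every $i$. The suprema of $P'/P$ and of $S(I')/S(I)$ both equal $2+r$, even when $r_i\equiv r$.*
2. *Under the realized rule, $S(I')/S(I)$ is unbounded, even when $r_i\equiv r$.*

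The reason for the first bound is that a signal which justified caution at $P$ justifies it strictly at a larger $P'$. Better information can remove only part of that caution.

*Proof. Upper bound in 1.* If $P'=P$, apply (3).

Suppose $P'>P$. Then $K'<K$, so $K_j'<K_j$ for some driver $j$. By (4) and then (2),

$$K_j'\ge P'h_j'\ge P'h_j-\frac{(1-P')f_j}{r_j}\ge h_j\,\frac{P'-P}{1-P}.$$

Also by (2), $K_j\le(1+r_j)Ph_j$. Since $K_j>0$, both $P$ and $h_j$ are positive. Therefore

$$P'-P<(1+r)P(1-P),$$

and $P'<(2+r)P$. By (3), $J_i'\le(P'/P)J_i$ for every $i$.

Suppose $P'<P$. Then $D_j'<D_j$ for some $j$. In the same way,

$$D_j'\ge(1-P')(1-f_j')\ge(1-P')(1-f_j)-r_jP'(1-h_j)\ge(1-f_j)\frac{P-P'}{P},$$

while $0<D_j\le(1+1/r_j)(1-P)(1-f_j)$. Hence $P-P'<2P(1-P)$, and so $1-P'<3(1-P)$. By (3), $J_i'\le3J_i\le(2+r)J_i$ for every $i$.

*Tightness in 1.* Fix $\rho\in(1,2+r)$ and $y\in(0,1)$. For small $P>0$, put

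$$P'=\rho P,\qquad a=\frac{rP}{1-P},\qquad c=\frac{P'-P}{(1-P)P'}.$$

A mass $1-y$ of drivers is uninformed, and is reckless at both $P$ and $P'$. Under $I$, the others see a light in every accident, and with probability $a$ otherwise. Under $I'$, they also receive a truthful confirmation in a fraction $c$ of accidents.

At $P$, a driver who sees the light is indifferent; let her be careful. At $P'$, an unconfirmed light leaves her indifferent, because $rP'(1-c)=(1-P')a$; let her be careful only after a confirmation. For small $P$,

$$K'=\frac{y(\rho-1)P}{1-P}<y(1+r)P=K.$$

Hence some accident curve has $p(1-K)=P$ and $p(1-K')=P'$, which makes both profiles equilibria. We have $S(I)=rP$ and $S(I')\ge(1-y)rP'$. Now let $y\to0$ and $\rho\to2+r$.

*Part 2.* For small $\varepsilon$, choose $p$ with $p(0)=\varepsilon$, $p(1-\varepsilon/2)=2\varepsilon$, and $p(1)=1/(1+r)$. Half the drivers are uninformed and reckless, which is optimal because $p\le1/(1+r)$.

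Under $I$, the other half see a light in every accident, and independently with probability $\varepsilon$ otherwise. If they follow it, then $P\in[\varepsilon,2\varepsilon]$, so following it is optimal. By (1), $S(I)\le2r\varepsilon$.

Under $I'$, the false alarms are removed. Then $P'\ge(1-P')p(1)$, so $P'\ge1/(2+r)$ and $S(I')\ge r/(4+2r)$. Let $\varepsilon\to0$. ∎

### C. Truthful Warnings to Identical Drivers

We now return to the design problem of [1], in which only $\beta$ varies.

**Theorem 3.5.** *Let $r_i\equiv r>1$. Fix $p$, $q$, and $y$, and let $S(\beta)$ be the equilibrium social cost of the truthful warning. For $\beta<\beta'$:*

1. *$S(\beta')\le(1+\frac1r)S(\beta)$ under the averaged rule, and $S(\beta')\le(1+\frac1{2r})S(\beta)$ under the realized rule. For each $r$, both constants are best possible, even among concave $p$.*
2. *If $p$ is convex, then $S(\beta')\le S(\beta)$ under either rule.*
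3. *For every $p$, $S(\beta')\le S(0)$ under either rule.*

The paradox found in [1] can therefore nearly double social cost. However, it needs a nonconvex curve, and it only arises between two positive warning rates. Examples 3.2 and 3.3 show that false alarms, or a second type of driver, are enough to produce a paradox with a linear curve.

*Proof.* Write $b=\beta q(y)$ and $Q=bP$, and define $b'$ and $Q'$ likewise. At equilibrium, non-V2V drivers pay $\min\{rP,1-P\}$, and V2V drivers pay $\min\{rP(1-b),1-P\}$.

Let $n$ be the reckless non-V2V mass, and let $v$ be the reckless V2V mass when no warning is shown. Warned drivers are careful whenever $Q>0$. Thus $P=\Phi(n,v,Q)$, where

$$\Phi(n,v,Q)=p\bigl(n+(1-Q)v\bigr)\quad\text{or}\quad\Phi(n,v,Q)=(1-Q)p(n+v)+Qp(n),$$

according to the rule. In both cases $\Phi$ is nondecreasing in $n$ and $v$, and nonincreasing in $Q$.

If $P'=P$, no cost rises. If $P'>P$, then $n'\le n$ and $Q'\ge Q$, so monotonicity of $\Phi$ forces $v<y$. Hence $1-P\le rP(1-b)$. Every driver then pays $1-P>1-P'$ before the change, and again no cost rises.

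Suppose $P'<P$. Then $P>p(0)$, so $n>0$ or $v>0$. Either implies

$$r(P-Q)=rP(1-b)\le1-P. \tag{6}$$

It follows that $rP'(1-b')<1-P'$, so $v'=y$, and the cost to V2V drivers does not rise. If $rP\le1-P$, the cost to non-V2V drivers does not rise either. By (6), this is always so when $b=0$, which proves part 3.

It remains to treat $P'<P$ with $rP>1-P$. Here $n=0$. Non-V2V drivers pay $1-P$, and their cost rises by at most

$$P-P'\le\Phi(0,y,Q)-\Phi(0,y,Q'). \tag{7}$$

The right side must be positive, so $Q<Q'\le P'$. By (6), $P-P'<P-Q\le(1-P)/r$. Under the realized rule, (7) further gives $P-P'\le Q'-Q\le P'-Q$, and so $P-P'\le(1-P)/(2r)$. This proves the bounds in part 1.

For part 2 we may assume $y<1$. A convex $p$ has slope at most $1/(1-y)$ on $[0,y]$. Under either rule, (7) then gives $(1-y)(P-P')\le y(Q'-Q)$. Consequently,

$$S(\beta)-S(\beta')\ge yr\bigl[(P-Q)-(P'-Q')\bigr]-(1-y)(P-P')\ge0 .$$

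*Tightness.* Take $q\equiv1$, $\beta'=1$, and $y\in(0,1)$. In all the equilibria below, $n=0$ and $v=y$.

For the averaged rule, fix $\eta\in(0,1)$ and put

$$P=\frac1{1+r(1-b)},\qquad P'=Q+\eta(P-Q).$$

Let $p$ interpolate linearly through $(0,0)$, $(y(1-P'),P')$, $(y(1-Q),P)$, and $(1,1)$. As $b\uparrow1$, its three slopes tend to $\infty$, $(1-\eta)/(y\eta)$, and $0$, so $p$ is eventually concave. Also $P,P'\to1$ and (6) is an equality, so both profiles are equilibria. Their cost ratio is $(1-y)\bigl(1+(1-\eta)/r\bigr)$. Let $y,\eta\to0$.

For the realized rule, put $b=r/(1+r)$. Let $p$ interpolate linearly through $(0,0)$, $(y,a)$, and $(1,1)$, where $\max\{y,1/r\}<a<1$. This curve is concave, and

$$P=\frac a{1+ab}>P'=\frac a{1+a}>\frac1{1+r}.$$

Since (6) also holds, both profiles are equilibria. Their cost ratio is at least $(1-y)(1-P')/(1-P)$. This tends to $1+1/(2r)$ as $y\to0$ and $a\to1$. ∎

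## IV. Proofs of Theorem 3.1 and Proposition 2.1

In Lemmas 4.1–4.4, $p$ is as in Theorem 3.1, and the unprimed outcome need not be an equilibrium. Put $p_0=p(0)$ and $\lambda=p(1)-p(0)>0$. Nonnegativity of the coefficients gives $p_0+\lambda d^k\le p(d)\le p_0+\lambda d$. By Jensen's inequality, every outcome under either rule satisfies

$$p_0+\lambda D^k\le P\le p_0+\lambda D. \tag{8}$$

Let $M=\int r_i(1-h_i)\,di$, and note that $M\ge1-h$.

**Lemma 4.1.** *If $P<P'$ and $t=P/P'$, then*

$$S\ge tS'+(1-t)f. \tag{9}$$

*If $P>P'$ and $t=(1-P)/(1-P')$, then*

$$S\ge tS'+(1-t)M. \tag{10}$$

*Proof.* Multiply (3) by $t$. The right side becomes $J_i-(1-t)f_i$ in the first case, and $J_i-(1-t)r_i(1-h_i)$ in the second. Integrate over $i$. ∎

It remains to bound $f$ or $M$ from below. We begin with the case in which accidents become more likely.

**Lemma 4.2.** *Under the averaged rule, $P<P'$ implies $S\ge(1-\mu_k)S'$.*

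*Proof.* Let $t=P/P'$, $x=t^{1/k}$, and $u=1-x>0$. By (9) we may assume $t<1-\mu_k\le\frac34$. It suffices to prove

$$f\ge uS', \tag{11}$$

since (9) then gives $S\ge(1-x+x^{k+1})S'$.

We have $D<D'$, and $p(d)/d^k$ is nonincreasing, so $D\le xD'$. Since $x\ge t$,

$$K\ge u+xK'\ge u+tP'h'=u+Ph'.$$

Substituting the definition of $K$ gives

$$u\le(1-P)f+P(h-h'). \tag{12}$$

*Case 1: $P\le u$.* Let $\delta_i=h_i-h_i'\le1$. If $\delta_i>0$, then (1) and (4) give $J_i'\delta_i\le r_iP'\delta_i\le f_i$. Since $J_i'\le1$,

$$\delta_i=J_i'\delta_i+(1-J_i')\delta_i\le f_i+1-J_i'.$$

This bound is trivial if $\delta_i\le0$. Integrating it and using (12),

$$u\le f+P(1-S')\le f+u(1-S'),$$

which is (11).

*Case 2: $P>u$.* Taking $z=x^2$ in the definition of $\mu_k$,

$$t<1-\mu_k\le1-x^2+x^2t^2=t^2+(1-x^2)(1-t^2)\le t^2+\tfrac72u(1-t).$$

The last step uses $1-x^2\le2u$ and $1+t\le\frac74$. Thus $u>\frac27t$, and $P'=P/t>\frac27$.

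By (4) and $r_i>1$, we have $P(h-h')\le t(1-P')f$. So (12) gives $u\le\bigl(1+t(1-2P')\bigr)f$. Since $S'\le1-P'$ by (1),

$$uS'\le\left(1+\tfrac34\cdot\tfrac37\right)\tfrac57\,f=\tfrac{185}{196}f\le f .\qquad∎$$

Under the realized rule, correlation among drivers affects $P$, and a different argument is needed.

**Lemma 4.3.** *Under the realized rule, $P<P'$ implies $S\ge(1-\mu_k)S'$.*

*Proof.* The rules coincide for $k=1$, so let $k\ge2$. Assume $S'>0$, and put $t=P/P'$, $\varphi=f/S'$, and $z=1-\varphi$. By (9), $S/S'\ge1-z(1-t)$. We may therefore assume $z>0$, and we must show that $z(1-t)\le\mu_k$.

Jensen's inequality, applied conditionally on $\neg\mathrm A$, gives

$$P\ge p_0+\lambda(1-P)(1-f)^k.$$

By (8), $P=tP'\le p_0+t\lambda D'$. Hence

$$0<(1-tP')(1-f)^k\le tD'. \tag{13}$$

Put $N=1-P'$. By (1), $f\le\varphi N$. By (2) for the primed equilibrium, $D'\le2N$. Rearranging (13) now gives

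$$\frac1t\le F(N):=1-N+\min\{1,2N\}\,(1-\varphi N)^{-k}.$$

The function $F$ is increasing on $[0,\frac12]$ and convex on $[\frac12,1]$, so its maximum is at $\frac12$ or $1$. Let $w=z^{k/2}$. Since $(1-\varphi/2)^2\ge z$,

$$\frac1t\le\max\left\{\frac12+\frac1w,\ \frac1{w^2}\right\}.$$

If the maximum equals $1/w^2$, then $t\ge z^k$, and $z(1-t)\le\mu_k$ by definition. Otherwise $w>\sqrt3-1$ and

$$t\ge\frac{2w}{2+w}>4-2\sqrt3>0.53 .$$

For $k\ge3$, this gives $z(1-t)<0.47<\mu_3\le\mu_k$. For $k=2$ we have $w=z$, and

$$z(1-t)\le\frac{z(2-z)}{2+z}<\frac1{1+\sqrt3}<0.37<\mu_2 .\qquad∎$$

When accidents become less likely, the loss falls on careful drivers. One argument covers both rules.

**Lemma 4.4.** *Under either rule, $P>P'$ implies $S\ge(1-\mu_k)S'$.*

*Proof.* Let $t=(1-P)/(1-P')<1$ and $c=1+\mu_{k-1}$. By (8),

$$1-p_0-\lambda D\le1-P=t(1-P')\le t\bigl(1-p_0-\lambda (D')^k\bigr).$$

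We have $1-p_0\ge\lambda$ and $(D')^k\ge D'-\mu_{k-1}$. Therefore

$$D\ge1-t+t(D')^k\ge1-ct+tD'\ge1-ct+(1-P)(1-f').$$

Substituting the definition of $D$ gives

$$1-ct\le P(1-h)+(1-P)(f'-f).$$

By (4), $(1-P')(f_i'-f_i)\le r_iP'(1-h_i)$. Hence $1-ct\le(P+tP')M$. Since $S'\le1-P'$,

$$(1-ct)S'\le\bigl[P(1-P')+(1-P)P'\bigr]M\le M.$$

Now (10) yields

$$S\ge\bigl(1-ct(1-t)\bigr)S'\ge(1-c/4)S'.$$

For $k=1$ we have $c/4=\mu_1$. For $k\ge2$ we have $\mu_k>\frac13$, so $c/4\le(1+\mu_k)/4\le\mu_k$. ∎

*Proof of Theorem 3.1.* If $P=P'$, then (3) gives $S'\le S$. Lemmas 4.2–4.4 cover the other cases. Taking $I=I'$ bounds the price of anarchy.

By (5), the ratio $S(I')/S(I)$ comes arbitrarily close to $\alpha_k$ under either rule. In Example 3.3 the cheaper outcome remains feasible under $I'$, since drivers may ignore their warnings. The price of anarchy therefore approaches $\alpha_k$ as well. ∎

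*Proof of Proposition 2.1.* Let $a_i(s)$ and $n_i(s)$ be the probabilities that driver $i$ sees signal $s$ given $\mathrm A$ and given $\neg\mathrm A$. A best response at $P$ is careful if $r_iPa_i(s)>(1-P)n_i(s)$, reckless if the reverse strict inequality holds, and arbitrary at ties.

*Existence.* Let $R^+(P)$ be the right side of the consistency rule when all ties are broken toward recklessness, and let $R^-(P)$ be its value when they are broken toward caution. By Fatou's lemma, $R^+$ is upper semicontinuous and $R^-$ is lower semicontinuous. Mixing at ties attains every value between them. The correspondence $P\mapsto[R^-(P),R^+(P)]$ thus has a closed graph, and Kakutani's theorem gives a fixed point, which is an equilibrium.

*Uniqueness.* Suppose one structure has equilibria with $P<P'$. Consider a signal with $(a_i(s),n_i(s))\ne(0,0)$. If caution is optimal after it at $P$, then caution is strictly optimal at $P'$. Hence $d'\le d$ almost surely in both states. Moreover, $h\ge f$. For $0<P<1$ this follows by multiplying the two inequalities in (2), and for $P=0$ we have $f=0$.

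Under the averaged rule, these facts give

$$D'\le P'(1-h)+(1-P')(1-f)\le D,$$

which contradicts $P<P'$.

Under the realized rule, put $e_1=\mathbb E[p(d)\mid\mathrm A]$ and $e_0=\mathbb E[p(d)\mid\neg\mathrm A]$. Then

$$P'\le P'e_1+(1-P')e_0=P+(P'-P)(e_1-e_0).$$

This forces $e_1=1$ and $e_0=0$, so $h=0$ and $f=1$, again a contradiction.

Finally, $P$ determines each driver's optimal cost. ∎

## V. Conclusion

We have measured how much better hazard information can raise social cost when accidents are endogenous. For polynomial accident curves with nonnegative coefficients, the worst case is exactly the Pigou bound under both consistency rules, and ordinary upgrades such as filtering false alarms can approach it. For general curves the rules differ: bounded accident costs limit the harm under the averaged rule but not under the realized one.

Our examples approach $\alpha_k$ only as accident costs grow, and we have not determined the exact constant when both $k$ and $r$ are fixed. It would also be useful to know whether the Pigou bound survives when drivers have more than two levels of care.

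## References

[1] B. T. Gould and P. N. Brown, "On partial adoption of vehicle-to-vehicle communication: When should cars warn each other of hazards?" arXiv:2207.05846, 2022.

[2] B. T. Gould and P. N. Brown, "Information design for vehicle-to-vehicle communication," *Transportation Research Part C*, vol. 150, 2023.

[3] Z. Liu, P. N. Brown, and K. Paarporn, "Adverse effects of V2V adoption on road safety," arXiv:2606.07873, 2026.

[4] D. Blackwell, "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, vol. 24, no. 2, 1953.

[5] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, vol. 49, no. 2, 2002.

[6] T. Roughgarden, "The price of anarchy is independent of the network topology," *Journal of Computer and System Sciences*, vol. 67, no. 2, 2003.

[7] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "Selfish routing in capacitated networks," *Mathematics of Operations Research*, vol. 29, no. 4, 2004.

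[8] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar, "Informational Braess' paradox: The effect of information on traffic congestion," *Operations Research*, vol. 66, no. 4, 2018.

[9] J. Nachbar and H. Xu, "The power of signaling and its intrinsic connection to the price of anarchy," arXiv:2009.12903, 2020.

[10] B. L. Ferguson, P. N. Brown, and J. R. Marden, "Avoiding unintended consequences: How incentives aid information provisioning in Bayesian congestion games," arXiv:2204.06046, 2022.

[11] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, 2011.
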